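# A Short Proof that Cross-environment Alignment Removes Spurious Features on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-environment Intra-class Alignment (CIA) is an objective for node-level out-of-distribution generalization. Its guarantee says that, in a linear graph model, CIA discards the spurious feature and learns the optimal invariant predictor. We prove this guarantee from one covariance identity. The proof takes no derivatives, has no case distinctions, and treats concept shift and covariate shift together. It describes all global solutions and applies to every alignment distance. If the guarantee is read as uniqueness of the network weights, it is false in general. We give the exact condition under which that reading holds up to the symmetries of the network.

## 1 Introduction

A node classifier that is to survive a change of environment should ignore features whose relation to the label depends on the environment. On graphs this is delicate, because message passing mixes the spurious features of a whole neighborhood into each prediction.

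The paper *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs*, cited here as [S], studies this question for a linear graph neural network (GNN). It first presents failure cases for VREx (Krueger et al., 2021) and IRMv1 (Arjovsky et al., 2020). It then states the result on which its method rests: aligning nodes of the same class across environments yields the optimal invariant solution [S, Propositions 3.4 and A.3]. The same result appears in Wang et al. (2024). The argument in [S] solves first-order conditions, separately for each kind of shift.

We use a direct argument instead. Let $Q$ be the matrix that the network applies to the spurious feature. Row $i$ of $Q$ is the covariance of the output at node $i$ with the feature noise, so aligned nodes have equal rows. Nodes in different environments have rows with disjoint supports. Both rows are therefore zero, and what remains is least squares.

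This paper makes three contributions:

1. We prove the CIA guarantee in two short paragraphs (Section 3.3 and Appendix B.2). The proof depends on none of our other results.
2. We determine when the guarantee also identifies the weights (Section 4), and show by examples that the conventions we fix in its statement are needed (Appendix A).
3. We give a short comparison with VREx and IRMv1 (Section 3.2).

## 2 Problem Formulation

There are finitely many training environments $e$, with probabilities $\pi_e>0$. Environment $e$ has an undirected graph with $N^e$ nodes. We stack the environments, so that the adjacency matrix $A$ is **block diagonal**, with one block per environment. The part of a vector $v$ in environment $e$ is written $v^e$. With $D$ the degree matrix, put

$$
\bar A=(D+I)^{-1/2}A(D+I)^{-1/2},\qquad \bar I=(D+I)^{-1},\qquad \tilde A=\bar A+\bar I .
$$

A network with weights $\Theta$ outputs a vector $f=f_\Theta$ of node predictions. Its risk against the targets $Y$ is

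$$
R(\Theta)=\sum_e\pi_e\,\mathbb E\|f^e-Y^e\|^2 .
$$

Each node has a class, which is held fixed when noise is averaged, as in the proofs of [S]. Two nodes are *matched* if they have the same class and lie in different environments. Every class occurs in at least two environments, so every node is matched. The objective in [S, Eq. (11)] presupposes this, since it averages over cross-environment pairs of every class.

The CIA problem is

$$
\min_\Theta R(\Theta)\quad\text{subject to}\quad \Theta\in\arg\min\mathcal L_{\rm CIA},
\qquad
\mathcal L_{\rm CIA}=\sum_{(i,j)\text{ matched}}\omega_{ij}\,\mathbb E\,\mathcal D(f_i,f_j). \tag{1}
$$

Here $\omega_{ij}>0$ are the averaging weights, and $\mathcal D\ge0$ is any measurable function that vanishes exactly when its arguments agree. The proofs in [S] take $\mathcal D(x,y)=(x-y)^2$.

## 3 A Theoretical Analysis of Alignment

### 3.1 Model Setup

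**Data.** The invariant feature $X_1$ is a fixed vector. The causal feature is $u=\tilde A^kX_1$, where $k\ge1$. The target and the spurious feature are

$$
Y=u+n_1,\qquad X_2=Z+n_2,\qquad
Z=\begin{cases}\tilde A^mY+\epsilon&\text{(concept shift)},\\ \epsilon&\text{(covariate shift)}.\end{cases} \tag{2}
$$

The vectors $n_1,n_2$ are standard Gaussian, the environmental term $\epsilon$ has finite variance, and the three are independent. We keep the assumption made in [S].

**Assumption 3.1.** *(Stable causal patterns)* If nodes $i$ and $j$ have the same class, then $u_i=u_j$.

**Network.** Each feature passes through $r\ge k$ aggregation layers:

$$
f_\Theta=PX_1+QX_2,\qquad
P=\theta_1\,T(a_r,b_r)\cdots T(a_1,b_1),\qquad
Q=\theta_2\,T(c_r,d_r)\cdots T(c_1,d_1). \tag{3}
$$

Two conventions for the layer $T$ occur in [S], and we treat both.

- The *printed convention* [S, Eq. (3)] is $T(a,b)=a\bar A+b\bar I$.
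- The calculations in [S] use $T(1,1)=\tilde A$ and $T(0,1)=I$; see its Eq. (8) and the line after its Eq. (27). By linearity this gives $T(a,b)=a(\tilde A-I)+bI$, which we call the *identity convention*.

In both cases $P$ and $Q$ are block diagonal.

**Optimal solution.** The weights $\Theta^*$ have $\theta_1=1$, the top $k$ pairs $(a_l,b_l)$ equal to $(1,1)$, the other pairs $(a_l,b_l)$ equal to $(0,1)$, and

$$
\theta_2=0\quad\text{or}\quad(c_l,d_l)=(0,0)\text{ for some }l. \tag{4}
$$

They are called optimal because they compute the causal feature:

$$
f_{\Theta^*}=u. \tag{5}
$$

**Remark.** Equation (5) is the premise under which [S] introduces $\Theta^*$. It always holds in the identity convention, and it holds in the printed convention when $r=k$. We have also corrected an index: the range in [S, Eq. (4)] lists $k-1$ layers of type $(1,1)$, while the calculations there use $k$. Without these points of interpretation, $\Theta^*$ need not even be feasible for (1); see Appendix A.

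### 3.2 The Behavior of VREx and IRMv1

Put $R_e(w)=\mathbb E\|wf^e-Y^e\|^2$. The VREx penalty is $\operatorname{Var}_e R_e(1)$, and the IRMv1 penalty is $\mathbb E_e[R_e'(1)^2]$.

**Proposition 3.2.** *(VREx and IRMv1 can keep the spurious feature)* Use the identity convention. Let all environments be copies of one graph with the same invariant feature, and let $u\ne0$. Let $\epsilon^e=\mu^e\mathbf 1$, where $\mu^e$ takes at least three values.

1. Every minimizer of either penalty has $Q\mathbf 1=0$.
2. If the graph is regular and has an edge, the two penalties have infinitely many common minimizers with $Q\ne0$.

Appendix B.1 contains the proof. Part 2 confirms the qualitative failure reported in [S]: a layer can filter out the training shift and still transmit the spurious feature.

Part 1 shows that Propositions 3.2 and 3.3 of [S] cannot hold as general statements about minimizers. Those propositions fix $Q=\theta_2I$ and conclude that $\theta_2\neq0$, whereas here $\theta_2=0$ is forced. We do not claim them, and the CIA guarantee does not use them.

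### 3.3 Alignment Forces the Spurious Branch to Vanish

**Theorem 3.3.** *(CIA learns the optimal invariant predictor)* The following hold for both shifts and both layer conventions.

1. Every minimizer of $\mathcal L_{\rm CIA}$ has $Q=0$.
2. Under Assumption 3.1 and Equation (5), $\Theta^*$ solves the CIA problem (1). Moreover, $\Theta$ solves (1) if and only if

$$
Q=0\qquad\text{and}\qquad PX_1=\tilde A^kX_1 .
$$

Appendix B.2 contains the proof, which rests on the identity $\mathbb E[f\,n_2^\top]=Q$. Thus every solution makes the same predictions as $\Theta^*$ on the training graphs, however $X_2$ is changed. The kind of shift plays no role, because the covariance with $n_2$ does not see $Z$.

**Remark.** [S] also observes that stationarity of the squared-distance penalty in $\theta_1,\theta_2$ alone removes the spurious branch. This follows from part 1. That penalty is a quadratic form in $(\theta_1,\theta_2)$, so

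$$
2\mathcal L_{\rm CIA}=\theta_1\,\partial_{\theta_1}\mathcal L_{\rm CIA}+\theta_2\,\partial_{\theta_2}\mathcal L_{\rm CIA},
$$

and every such stationary point is a minimizer.

## 4 From Predictions to Weights

No objective that depends only on $f_\Theta$ can single out the weights $\Theta^*$. Multiplying an invariant layer by $t\ne0$ and dividing $\theta_1$ by $t$ leaves the network unchanged. In the identity convention the layers can also be reordered. Call weights related by these operations *equivalent*.

**Proposition 4.1.** *(When CIA identifies the weights)*

1. In either convention, suppose some training graph has two nodes at distance $r$. Then $Q=0$ if and only if (4) holds. The distance $r$ cannot be replaced by $r-1$.
2. In the identity convention and under Assumption 3.1, the solutions of (1) are exactly the weights equivalent to some $\Theta^*$ if and only if $X_1,\tilde AX_1,\dots,\tilde A^rX_1$ are linearly independent.

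Appendix B.3 contains the proof. Under the condition of part 1, every CIA solution ignores the spurious feature on every test graph. Under the condition of part 2, it also computes the causal feature on every test graph. Since the latter condition is necessary, the weight-level reading of [S, Proposition 3.4] is established in every instance of the identity convention where it is true up to equivalence.

## 5 Related Work

### 5.1 Invariant Learning by Matching

The principle that matching removes spurious features predates [S]. Heinze-Deml & Meinshausen (2017) penalize the variance of predictions within groups that share their core features. In their linear setting, this removes the dependence on style directions, and it is the closest precursor of our first step.

Mahajan et al. (2021, Theorem 1) show that the causal representation satisfies a matching constraint and is recovered by loss minimization. Our second step follows that outline. Gao et al. (2024, Theorem 1) derive out-of-distribution optimality for a predictor that is assumed to be causally invariant.

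These results concern predictors that act on one sample at a time. On a graph, matched nodes apply different linear forms to different neighborhoods, which we handle through the block structure of $Q$. The use of three environments in Proposition 3.2 parallels the use of three interventions by Krueger et al. (2021).

### 5.2 Alignment and Identifiability on Graphs

The model and the CIA guarantee are due to [S] and also appear in Wang et al. (2024). Our comparison is with the proofs in [S, Appendices E.1.3 and E.3]; we have not examined the appendix of Wang et al.

For concept shift, [S] differentiates the penalty, splits into cases according to whether the invariant branch vanishes, eliminates $\theta_1$, and argues that the remaining coefficient of $\theta_2$ is positive. It then differentiates the risk and appeals to a check of eight families of lower-layer derivatives. Covariate shift takes a second calculation. Noise supplies the positivity there, so the importance of noise is already visible in [S]. Our proof isolates it and removes each of these steps. It also avoids the denominator in [S, Eq. (50)], which vanishes at $\Theta^*$, and it gives global optimality rather than stationarity.

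The tools for Proposition 4.1 are classical. Part 1 adapts the proof that a graph of diameter $d$ has at least $d+1$ distinct eigenvalues (Brouwer & Haemers, 2012). Part 2 treats each branch as a polynomial graph filter, as in Sandryhaila & Moura (2013).

## 6 Conclusion

The CIA guarantee follows from one observation: aligned outputs have the same covariance with the feature noise, while different environments use different noise coordinates. This removes the spurious branch under both kinds of shift, and least squares then selects the causal predictor. Recovering the weights as well depends on the training data, through the linear independence condition of Proposition 4.1.

## References

[S] *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs.* Manuscript.

M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2020.

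A. E. Brouwer and W. H. Haemers. *Spectra of Graphs.* Springer, 2012.

H. Gao, K. Li, W. Xie, Z. Lin, Y. Huang, L. Wang, C. C. Cao, and N. L. Zhang. Consistency regularization for domain generalization with logit attribution matching. *UAI*, 2024. arXiv:2305.07888.

C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. arXiv:1710.11469, 2017.

D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.

D. Mahajan, S. Tople, and A. Sharma. Domain generalization using causal matching. *ICML*, 2021. arXiv:2006.07500.

A. Sandryhaila and J. M. F. Moura. Discrete signal processing on graphs. *IEEE Transactions on Signal Processing*, 2013. arXiv:1210.4752.

Q. Wang, Y. Wang, Y. Wang, and X. Ying. Dissecting the failure of invariant learning on graphs. *NeurIPS*, 2024. arXiv:2411.02847.

## A Additional Examples for the Model Setup

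Both examples have two environments, one class, and $u=\mathbf 1$, so Assumption 3.1 holds.

**The layer count.** Let $k=1$, and let each environment be a single edge with $X_1^e=(2,0)^\top$. The index range printed in [S, Eq. (4)] gives no layer of type $(1,1)$. The output in each environment is then a nonzero multiple of $(2,0)^\top$.

**The self-loop matrix.** Let the environments be an edge and a triangle, with $X_1=\mathbf 1$. Use the printed convention, and suppose $\Theta^*$ has $h\ge1$ invariant layers of type $(0,1)$. Its output is $2^{-h}$ on the edge and $3^{-h}$ on the triangle.

In each example some matched nodes receive different outputs, so $\mathcal L_{\rm CIA}>0$. The zero network has $\mathcal L_{\rm CIA}=0$, so these weights are infeasible for (1).

## B Proofs

### B.1 Proof of Proposition 3.2 (VREx and IRMv1)

*Part 1.* Let $Q_0$ be the common diagonal block of $Q$. The environment enters only through the term $\mu^eQ_0\mathbf 1$ in the output. Hence

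$$
R_e(w)=\alpha(w)+\beta(w)\mu^e+w^2\|Q_0\mathbf 1\|^2(\mu^e)^2,
$$

where the polynomials $\alpha,\beta$ do not depend on $e$. The zero network makes both penalties zero. So at a minimizer, $R_e(1)$ (for VREx) or $R_e'(1)$ (for IRMv1) is constant in $e$. A polynomial of degree at most two that takes the same value at three points is constant. Therefore $Q_0\mathbf 1=0$.

*Part 2.* The network can output any multiple of $f_t=u+t(\tilde A-I)X_2$: take one spurious layer $(1,0)$ and the others $(0,1)$. Regularity gives $(\tilde A-I)\mathbf 1=0$, so $(f_t^e,Y^e)$ has the same law in every environment. Put

$$
w_t=\frac{\mathbb E\langle f_t^e,Y^e\rangle}{\mathbb E\|f_t^e\|^2}.
$$

The predictor $w_tf_t$ has equal risks across environments and satisfies $R_e'(1)=0$ in each. Both penalties therefore vanish. As $t\to0$ we have $w_t\to1$, so $Q=tw_t(\tilde A-I)\ne0$ for all small $t\neq0$. These minimizers are distinct, since $\theta_2/\theta_1=t$. $\square$

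### B.2 Proof of Theorem 3.3 (CIA under Both Shifts)

*Part 1.* The zero network has $\mathcal L_{\rm CIA}=0$. So $\Theta$ minimizes $\mathcal L_{\rm CIA}$ exactly when $f_i=f_j$ almost surely for every matched pair. We have $f=PX_1+QZ+Qn_2$, where $n_2$ is centered, has identity covariance, and is independent of $Z$. Hence

$$
\mathbb E[f\,n_2^\top]=Q .
$$

At a minimizer, rows $i$ and $j$ of $Q$ are therefore equal whenever $i$ and $j$ are matched. These rows are supported in different diagonal blocks, so both are zero. Every node is matched, so $Q=0$.

*Part 2.* By part 1, every feasible $\Theta$ has $f-Y=(PX_1-u)-n_1$. Thus

$$
R(\Theta)=\sum_e\pi_e\|(PX_1-u)^e\|^2+\sum_e\pi_eN^e\ \ge\ \sum_e\pi_eN^e,
$$

with equality exactly when $PX_1=u$. Conversely, any $\Theta$ with $Q=0$ and $PX_1=u$ outputs $u$, and so is feasible by Assumption 3.1. By (4) and (5), $\Theta^*$ is such a point. The bound is therefore attained, and these points are exactly the solutions. $\square$

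### B.3 Proof of Proposition 4.1 (Identification of the Weights)

*Part 1.* Clearly (4) implies $Q=0$. Suppose (4) fails, and let $h\le r$ be the number of layers with $c_l\ne0$. Choose nodes $i,j$ at distance exactly $h$ along a shortest path of length $r$, and expand $Q_{ij}$ as a sum over walks.

A layer with $c_l=0$ stays at its node and contributes $d_l\ne0$ times a positive number. Each of the other $h$ layers moves at most one edge, so each must move in order to cover distance $h$. It then contributes $c_l$ times a positive number. At least one such walk exists, so

$$
Q_{ij}=\kappa\,\theta_2\prod_{l:\,c_l\ne0}c_l\prod_{l:\,c_l=0}d_l\qquad\text{for some }\kappa>0 .
$$

Hence $Q\ne0$.

For sharpness, let every environment be the hypercube of dimension $r-1$. It has diameter $r-1$, and $\tilde A=(A+I)/r$ has exactly $r$ distinct eigenvalues $\lambda_1,\dots,\lambda_r$. Since $\bar I=I/r$, each $\tilde A-\lambda_lI$ is a layer with $c_l=1$ in either convention. The product of these layers is zero. With $\theta_2=1$ we get $Q=0$ although (4) fails.

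*Part 2.* Write $P=p(\tilde A)$ and $Q=q(\tilde A)$, where

$$
p(z)=\theta_1\prod_{l=1}^r\big(a_l(z-1)+b_l\big),\qquad q(z)=\theta_2\prod_{l=1}^r\big(c_l(z-1)+d_l\big).
$$

Condition (4) says that $q=0$. By unique factorization, $\Theta$ is equivalent to some $\Theta^*$ exactly when $p=z^k$ and $q=0$. All such weights solve (1) by Theorem 3.3.

Suppose the $r+1$ vectors are independent. At any solution, Theorem 3.3 gives

$$
(p(\tilde A)-\tilde A^k)X_1=0,\qquad q(\tilde A)X_1=0.
$$

Both $p-z^k$ and $q$ have degree at most $r$, so both vanish.

Suppose instead that the vectors are dependent. Then a nonzero polynomial of degree at most $r$ annihilates $X_1$. So $X_1$ has nonzero components in at most $r$ eigenspaces of the symmetric matrix $\tilde A$. Choose $g$ of degree $r$ with $r$ distinct real roots that include the corresponding eigenvalues. Then $g(\tilde A)X_1=0$.

The polynomial $g$ alternates in sign at some $r+1$ points, and for large $t$ so does $p=z^k+tg$. Thus $p$ is a product of $r$ real linear factors, and the invariant branch can realize it. With $\theta_2=0$, these weights solve (1) because $p(\tilde A)X_1=u$. They are not equivalent to any $\Theta^*$, because $p\ne z^k$. $\square$
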